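\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\me}[3]{\langle #1|#2|#3\rangle}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{PPM demodulation with limited quantum memory: Ultimate error rates at large modulation order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well equiprobable, noiseless $M$-ary coherent-state PPM (pulse-position modulation) symbols can be demodulated by a receiver that carries only a $d$-level quantum system from one slot to the next. We find the minimum error probability for all $d=o(M)$, up to a factor that tends to one as $M\to\infty$, uniformly in the pulse energy. There are only two answers. Without quantum memory, a variant of the conditional pulse nulling receiver is asymptotically optimal, and its error rate is asymptotic to the Helstrom bound for $2M$-ary PPM. An explicit receiver that stores {\em one qubit} achieves a lower curve, and no memory of $o(M)$ levels improves on that curve. In particular, no such memory removes the factor of two that pulse nulling loses at high photon numbers. At fixed pulse energy and $M\to\infty$, one qubit recovers the whole advantage of the Helstrom measurement over direct detection, while the best receiver without quantum memory recovers a fraction $1/\sqrt2$.
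\end{abstract}

\section{Optical receivers with and without quantum memory}

Helstrom's theory gives the smallest error probability with which a set of laser-light waveforms can be told apart~\cite{Hel1976}. For two waveforms, Dolinar showed that photodetection and optical feedback attain this limit~\cite{Dol1973}, so nothing quantum has to be stored. For $M$-ary pulse-position modulation (PPM), he gave a nulling receiver that comes within a factor of about two of the limit~\cite{Dol1983}. Guha, Habif and Takeoka placed these designs in the class of {\em conditional pulse nulling} (CPN) receivers, and improved the PPM receiver by inexact nulling and squeezing~\cite{Guh2010}. They also suggested that CPN with optimal control might attain the Helstrom bound for every coherent-state format. An experiment followed~\cite{Che2012}. Dalla Pozza and Laurenti optimized adaptive slot measurements numerically by dynamic programming~\cite{Dal2014}, and greedy versions have been developed since~\cite{Luk2024,Bia2025}. For ternary phase-shift keying, numerical bounds show that displacement, counting and feedback fall short of the Helstrom limit~\cite{Nak2018}.

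At the other extreme, a receiver with $\lceil\log_2M\rceil$ qubits of memory can compress the signal as it arrives and then make the Helstrom measurement~\cite{Blu2012,Sil2013}. A separation between classical and quantum memory has also been proved for codewords read by a qubit sensor~\cite{Blue2026}. To our knowledge, the PPM receivers between the two extremes have not been studied, and even the optimum without quantum memory has not been determined analytically for large $M$.

A CPN receiver remembers a current guess. In this paper we ask what it gains by also remembering a few qubits. We answer this for large $M$ by giving two receivers, one with no quantum memory and one with a single qubit, together with matching lower bounds. The lower bounds allow arbitrary quantum operations within each slot. Throughout, the symbols are equally likely, the received states are pure, and all devices are ideal.

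\section{Pulse position modulation: Benchmarks and the Helstrom bound}

Let $M\ge2$, and let the pulse $\ket\alpha$ have mean photon number $N>0$. Put
\[
s=e^{-N/2},\quad t=\sqrt{1-s^2},\quad r=s^2/t^2,\quad u=Mr,
\]
and let $v>0$ solve $v(1+v)=u$. We write $\ket\alpha=s\ket0+t\ket1$, where $\ket1$ is a unit vector orthogonal to the vacuum $\ket0$ (it is not the one-photon state). Let $\Omega$ be the vacuum of all slots, and let $e_j$ have $\ket1$ in slot $j$ and vacuum elsewhere. These $M+1$ vectors are orthonormal, and the PPM symbols are
\[
\psi_j=s\,\Omega+t\,e_j,\qquad 1\le j\le M.
\]
Direct detection (DD) has error probability $(1-1/M)e^{-N}$. The baseline CPN receiver~\cite{Dol1983} has error probability $[(1-e^{-N})^M+Me^{-N}-1]/M$. The minimum over all measurements is~\cite{Hel1976}
\begin{equation}
P_H(M,N)=\frac{t^2}{M}\Big(1-\frac1M\Big)f_H(u),
\label{eq:hel}
\end{equation}
where $f_H$ is the first of the three functions
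\begin{align*}
f_H(u)&=(\sqrt{1+u}-1)^2,\\
f_2(u)&=u-2v+\ln(1+v),\\
f_1(u)&=1+u-\sqrt{1+2u}.
\end{align*}
All three vanish at $u=0$. Their derivatives are $1-(1+a)^{-1/2}$ with $a=u$, $u+v$ and $2u$, respectively. Since $0<v<u$, we have $f_H<f_2<f_1$. As $u\to\infty$, all three are asymptotic to $u$. As $u\to0$, $f_1\sim f_2\sim u^2/2$, whereas $f_H\sim u^2/4$. From $v-v^2/2\le\ln(1+v)\le v$ we also get
\begin{equation}
v^2/2\le f_2(u)\le v^2.
\label{eq:f2}
\end{equation}
We call $\E=MP_e/t^2$ the {\em normalized error} of a receiver with error probability $P_e$.

\section{Receivers with a $d$-level memory}

\subsection{The general receiver and its optimal error rates}

At each slot boundary, a {\em $d$-level receiver} holds an unlimited classical record and a quantum system of dimension at most $d$. During slot $k$ it applies an arbitrary quantum instrument, chosen according to the record, to the memory and the light in that slot. After slot $M$ it measures the memory and decides. The case $d=1$ includes every combination of displacement, squeezing, nonclassical ancillas, detection and feedback that keeps no quantum system across a slot boundary.

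We may split outcomes so that each has a single Kraus operator, since the receiver can ignore the extra label. We write sums over outcomes; for continuous outcomes these are integrals against a dominating measure. Let $P_d(M,N)$ be the infimum of $P_e$ over $d$-level receivers, and let $\E_d=MP_d/t^2$.

\smallskip\noindent{\bf Theorem 1 (No quantum memory)} --- {\em For all $M\ge2$, $N>0$ and $0<\epsilon<1/3$,
\begin{equation}
1+u-\sqrt{\Big(1+\frac r\epsilon\Big)^2+\frac{2u}{1-3\epsilon}}\;\le\;\E_1\;\le\;f_1(u).
\label{eq:thm1}
\end{equation}
Photodetection and optical feedback suffice for the upper bound. As $M\to\infty$, uniformly in $N$, we have $\E_1/f_1(u)\to1$, or equivalently}
\begin{equation}
P_1(M,N)\,/\,P_H(2M,N)\to1.
\label{eq:double}
\end{equation}

\smallskip\noindent{\bf Theorem 2 (From one qubit to $o(M)$ levels)} --- {\em For all $M\ge2$ and $N>0$ we have $\E_2<f_2(u)$. For $1\le d\le M$,
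\begin{equation}
\E_d\ge(1-5\eta)f_2(u),\quad \eta=\sqrt{\frac dM}\Big(5+\log_2\frac Md\Big).
\label{eq:thm2}
\end{equation}
Hence, if $2\le d=o(M)$, then $\E_d/f_2(u)\to1$ uniformly in $N$. This range of $d$ is sharp: for each integer $n\ge1$ there is a function $g_n<f_2$ such that $\E_{2M/n+1}\le g_n(u)$ whenever $n$ divides $M$.}

\smallskip
At fixed $N$, all these error probabilities tend to $e^{-N}$, and the receivers differ in the subsequent terms.

\smallskip\noindent{\bf Theorem 3 (Fixed pulse energy)} --- {\em Fix $N>0$ and $0<c<1/2$. As $M\to\infty$,}
\begin{align}
P_H&=e^{-N}-2st/\sqrt M+O(M^{-1}),\label{eq:fixH}\\
P_1&=e^{-N}-\sqrt2\,st/\sqrt M+O(M^{-5/6}),\label{eq:fix1}\\
P_d&=P_H+\frac{t^2\ln M}{2M}+O(M^{-1}),\quad 2\le d\le M^c.\label{eq:fixd}
\end{align}

The DD error probability is $e^{-N}+O(1/M)$. So at fixed $N$, the first qubit raises the limiting share of the Helstrom advantage from $1/\sqrt2$ to $1$. At high photon numbers, on the other hand, \eqref{eq:thm2} gives
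\[
\liminf_{N\to\infty}P_d/P_H\ge2(1-5\eta).
\]
The baseline CPN receiver already has limiting ratio $2$. For large $M$, lowering this ratio by any fixed amount therefore takes $\log_2M-O(1)$ qubits. These results also rule out the suggestion of~\cite{Guh2010} for large-order PPM, for every CPN receiver that keeps nothing quantum between slots. Table~\ref{tab} compares the limiting error rates.

\begin{table}[t]
\caption{Limit of $P_e/P_H$ as $M\to\infty$ with $u=M/(e^N-1)$ fixed}
\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
Receiver & $u=0.1$ & $u=1$ & $u=10$ & $u=100$\\
\hline
Direct detection & 42.0 & 5.83 & 1.86 & 1.22\\
Baseline CPN & 2.03 & 2.14 & 1.68 & 1.21\\
Best with $d=1$ & 1.91 & 1.56 & 1.20 & 1.06\\
Best with $2\le d=o(M)$ & 1.86 & 1.43 & 1.10 & 1.02\\
\hline
\end{tabular}
\end{table}

The rest of this section proves the upper bounds. Section~\ref{sec:limits} proves the lower bounds and the asymptotic statements.

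\subsection{The CPN tree with optimal binary tests}

Our receiver for $d=1$ uses the decision tree of~\cite{Dol1983,Guh2010}, with Dolinar receivers as slot measurements as in~\cite{Dal2014}. If one slot remains, it declares that slot. If $n\ge2$ slots remain, it applies a binary test to the first of them. If the test {\em flags} the slot, the other $n-1$ slots are direct-detected. The receiver then declares the slot that clicks, or the flagged slot if none does. If the test does not flag the slot, the receiver starts afresh on the other $n-1$ slots.

\subsubsection*{Error analysis}
Let $C_n$ be the sum of the $n$ conditional success probabilities of the $n$-slot receiver. Then $C_1=1$ and
\[
C_n=(n-1)t^2+\big[\Pr(\text{flag}|\alpha)+\kappa\Pr(\text{no flag}|0)\big],
\]
where $\kappa=C_{n-1}-(n-1)t^2$. For $\kappa>0$, maximizing the bracket is a binary detection problem with prior odds $1:\kappa$. The maximum $H$ is the larger root of $H^2-(1+\kappa)H+\kappa s^2=0$~\cite{Hel1976}, and the Dolinar receiver attains it~\cite{Dol1973}. This quadratic equation can be written as $(H-s^2)(H-\kappa-t^2)=s^2t^2$.

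Define $z_n$ by $C_n=(n-1)t^2+s^2+t^2z_n$. Then $H=s^2+t^2z_n$ and $\kappa=s^2+t^2(z_{n-1}-1)$, so
\[
z_1=1,\qquad z_n(z_n-z_{n-1})=r,
\]
with $z_n$ the positive root. Thus $z_n$ increases, which confirms that $\kappa>0$ at every step. Also $z_n^2-z_{n-1}^2\le2r$, so $z_n^2\le1+2(n-1)r$. Since $f_1'$ is nonnegative and increasing,
\begin{align*}
\E&=(M-1)r+1-z_M=\sum_{n=2}^M r\,(1-1/z_n)\\
&\le\sum_{n=1}^{M-1}r f_1'(nr)\le f_1(u).
\end{align*}
This is the upper bound in \eqref{eq:thm1}.

\subsection{Architectures with quantum memory}

\noindent{\bf The one-qubit receiver} --- This receiver works in $n=M$ steps, one per slot. Put
\[
h=\frac{v}{n(1+v)},\quad y_k=1-kh,\quad \cos\theta_k=\sqrt{\frac{y_k}{y_{k-1}}},
\]
with $0<\theta_k<\pi/2$. The memory has basis $\ket\uparrow,\ket\downarrow$ and starts in $\ket\downarrow$. Define the unit vectors
\[
\ket{\phi_k}=\sqrt{kh}\,\ket\uparrow+\sqrt{y_k}\,\ket\downarrow,
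\]
and, on the memory and slot $k$ together,
\begin{align*}
\ket{\hat\mu_k}&=\sin\theta_k\ket{\downarrow,0}+\cos\theta_k\ket{\phi_{k-1},1},\\
\ket{\hat\nu_k}&=\cos\theta_k\ket{\downarrow,0}-\sin\theta_k\ket{\phi_{k-1},1}.
\end{align*}
In slot $k$ the receiver applies the Kraus operators
\begin{align*}
T_0&=\ket\uparrow\bra{\uparrow,0}+\sqrt{1-1/k}\;\ket\downarrow\bra{\hat\nu_k},\\
T_1&=\ket\uparrow\bra{\hat\mu_k}+\sqrt{1/k}\;\ket\downarrow\bra{\hat\nu_k}.
\end{align*}
On outcome $0$ it keeps its current guess, and on outcome $1$ it changes the guess to $k$. It outputs the guess held after slot $M$.

The vectors $\ket{\uparrow,0},\ket{\hat\mu_k},\ket{\hat\nu_k}$ are orthonormal, and $T_0^\dagger T_0+T_1^\dagger T_1$ is the projector onto their span. The pair therefore extends to an instrument. Physically, the span of $\ket0$ and $\ket\alpha$ is transferred to a work qubit, a two-qubit unitary is applied, and the work qubit is read out. We assume that this transfer is ideal; transfers of this kind are discussed in~\cite{Sil2013}.

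On vacuum input, the guess moves to slot $k$ with probability $1/k$, as in reservoir sampling~\cite{Vit1985}, and the memory state $\phi_k$ does not depend on the record. Because of this, a switch caused by the vacuum part of a pulse can interfere constructively with a switch caused by its non-vacuum part.

\subsubsection*{Error analysis}
Let $V_k={\rm span}\{\Omega,e_1,\dots,e_k\}$, regarded as a space of states of the first $k$ slots. Put $\nu_0=\Omega$ and
\begin{align*}
\mu_k&=\sin\theta_k\,\nu_{k-1}+\cos\theta_k\,e_k,\\
\nu_k&=\cos\theta_k\,\nu_{k-1}-\sin\theta_k\,e_k.
\end{align*}
Then $\langle\nu_k|\Omega\rangle=\sqrt{y_k}$ and $\langle\mu_k|\Omega\rangle=\sqrt h$. We claim that after slot $k$, for each $j\le k$, the records with current guess $j$ act on $V_k$ as scalar multiples of
\begin{equation}
K_j^{(k)}=\ket\uparrow\bra{\mu_j}+k^{-1/2}\ket\downarrow\bra{\nu_k},
\label{eq:K}
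\end{equation}
and that the squares of these scalars sum to one.

For $k=1$, outcome $0$ is impossible and $T_1$ gives \eqref{eq:K}. For $k\ge2$ and $j<k$, let $K=K_j^{(k-1)}\otimes I$. Since $K_j^{(k-1)}\Omega=(k-1)^{-1/2}\phi_{k-1}$, we have $Ke_k=(k-1)^{-1/2}\ket{\phi_{k-1},1}$. Therefore, on $V_k$,
\begin{gather*}
\bra{\uparrow,0}K=\bra{\mu_j},\\
\bra{\hat\mu_k}K=\frac{\bra{\mu_k}}{\sqrt{k-1}},\qquad
\bra{\hat\nu_k}K=\frac{\bra{\nu_k}}{\sqrt{k-1}}.
\end{gather*}
It follows that $T_0K=K_j^{(k)}$ and $T_1K=(k-1)^{-1/2}K_k^{(k)}$. As there are $k-1$ values of $j$, the claim follows by induction.

By \eqref{eq:K}, symbol $j$ is decoded correctly with probability at least the square of
\[
\langle\mu_j|\psi_j\rangle=s\sqrt h+t\cos\theta_j=t\Big[1+\frac vn-(1-\cos\theta_j)\Big].
\]
Using $(1+x)^2\ge1+2x$ and summing over $j$ gives
\begin{equation}
\E\le g_n(u):=u-2v+2\sum_{k=1}^n(1-\cos\theta_k).
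\label{eq:gn}
\end{equation}
Now $2(1-\cos\theta_k)<-2\ln\cos\theta_k=\ln(y_{k-1}/y_k)$, and $y_n=1/(1+v)$. Hence $g_n(u)<f_2(u)$ for every $n$. Taking $n=M$ proves $\E_2<f_2(u)$.

\smallskip\noindent{\bf The block receiver} --- Let $M=nb$. We run the same procedure in $n$ steps, one per block of $b$ slots. Between blocks the memory is $\mathbb C^b\oplus\mathbb C\ket\downarrow$. Let $a_1,\dots,a_b$ be the standard basis of $\mathbb C^b$, let $\ket\uparrow=b^{-1/2}\sum_ia_i$, and let $\Pi$ project onto the complement of $\ket\uparrow$ in $\mathbb C^b$.

In the definitions above, $\ket0$ now denotes the vacuum of a block. The roles of $\ket1$ and $e_k$ are played by the normalized sum of the vectors $e_i$ of block $k$. Let $J_k$ send the $i$th of these vectors to $\Pi a_i$, and annihilate the vacuum and the vectors $e_i$ of other blocks. In step $k$, add $\Pi\otimes\bra0$ to $T_0$, and add $\bra{\phi_{k-1}}\otimes J_k$ to $T_1$.

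Then $T_0^\dagger T_0+T_1^\dagger T_1$ projects onto the direct sum of $(\text{memory})\otimes\ket0$ and $\phi_{k-1}\otimes{\rm span}\{e_i:i\text{ in block }k\}$. The same induction gives \eqref{eq:K} with the extra term $J_j$, because this term annihilates $\Omega$ and has its range in that of $\Pi$. The joint state of the memory and the incoming block lies in the $(2b+1)$-dimensional space just described. So the block can be loaded isometrically, one slot at a time, with $d=2b+1$.

At the end, the current guess names a block. A measurement in the basis $\{a_1,\dots,a_b,\ket\downarrow\}$ names a slot in it, with an arbitrary decision on outcome $\downarrow$. For a pulse in block $k$, the amplitude of the correct answer is
\begin{multline*}
b^{-1/2}\big(s\sqrt h+tb^{-1/2}\cos\theta_k\big)+t(1-1/b)\\
=t\Big[1+\frac{v/n-(1-\cos\theta_k)}{b}\Big].
\end{multline*}
Squaring and summing gives \eqref{eq:gn} again. This proves the last assertion of Theorem 2.

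\section{Ultimate limits with bounded memory}
\label{sec:limits}

\subsection{Receivers without quantum memory}

A slot measurement has outcome distributions $p$ on vacuum and $q$ on the pulse. By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_y\sqrt{p_yq_y}\ge|\langle0|\alpha\rangle|=s.
\label{eq:fid}
\end{equation}
As in the dynamic program of~\cite{Dal2014}, we track the likelihood of the vacuum and the largest likelihood of a past slot. We bound the value of that program by an explicit function. Fix $0<\epsilon<1/3$ and put
\[
x_0=\frac{s^2}{\epsilon},\quad \gamma=\frac{2s^2t^2}{1-3\epsilon},\quad Z_n(x)=\sqrt{(x+t^2)^2+n\gamma}.
\]
When $\pi=0$, the expression $\pi Z_n(m/\pi)$ stands for its limit $m$.

\smallskip\noindent{\bf Lemma 1} --- {\em If $n\ge0$, $x\ge x_0$ and \eqref{eq:fid} holds, then}
\[
\sum_yp_yZ_n\big(\max\{x,q_y/p_y\}\big)\le t^2+Z_{n+1}(x).
\]

{\em Proof:} Write $Z=Z_n(x)$ and $W=Z-t^2\ge x$, and put
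\[
\ell_0=\frac{sW}{Z},\qquad \tau=\frac{s^2W}{(1-\epsilon)Z^2}.
\]
Then $0<\tau\le\epsilon/(1-\epsilon)<1$. We first show that for all $\ell\ge0$,
\begin{equation}
Z_n(\ell^2)\le Z+\frac{(\ell-\ell_0)^2}{1-\tau}.
\label{eq:point}
\end{equation}
The tangent at $\xi=\ell^2$ to the convex function $Z_n(\xi)-t^2$ is $\sigma\xi+a$, where $0<\sigma\le1$ and
\[
a=\sqrt{n\gamma(1-\sigma^2)}-(1-\sigma)t^2\le Z\sqrt{2(1-\sigma)}.
\]
By convexity, $W-a\ge\sigma x$. Consequently
\begin{align*}
\frac{1-\sigma+\sigma\tau}{\sigma}&(W-a)\\
&\ge(1-\sigma)x+\tau W-\tau Z\sqrt{2(1-\sigma)}\\
&\ge\tau W-\frac{\tau^2Z^2}{2x}\ge(1-\epsilon)\tau W=\ell_0^2.
\end{align*}
The second step minimizes over $\sqrt{1-\sigma}$, and the third uses $s^2/x\le\epsilon$. Maximizing a quadratic in $\ell$, with $\sigma$ held fixed, now gives
\[
\sigma\ell^2-\frac{(\ell-\ell_0)^2}{1-\tau}\le\frac{\sigma\ell_0^2}{1-\sigma+\sigma\tau}\le W-a,
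\]
which is \eqref{eq:point}.

The right side of \eqref{eq:point} is at least $Z$, so it also bounds $Z_n(\max\{x,\ell^2\})$. Set $\ell^2=q_y/p_y$, multiply by $p_y$, and sum, taking limits when $p_y=0$. By \eqref{eq:fid},
\[
\sum_y(\sqrt{q_y}-\ell_0\sqrt{p_y})^2\le t^2+(s-\ell_0)^2.
\]
Since $s-\ell_0=st^2/Z$ and $(1-\epsilon)(1-\tau)\ge1-2\epsilon$, the sum in the lemma is at most
\[
Z+t^2+\frac{\tau t^2+s^2t^4/Z^2}{1-\tau}\le t^2+Z+\frac\delta Z,
\]
where $\delta=s^2t^2/(1-2\epsilon)$. Finally, $Z^2\ge4xt^2\ge4s^2t^2/\epsilon$ implies $\delta/(2Z^2)\le\epsilon/(1-3\epsilon)$. Hence
\[
(Z+\delta/Z)^2=Z^2+2\delta\Big(1+\frac{\delta}{2Z^2}\Big)\le Z^2+\gamma.\quad\blacksquare
\]

For a record $\omega$ of the first $k$ slots, let $\pi_\omega$ be its probability on vacuum input. Let $m_\omega$ be the maximum of $x_0\pi_\omega$ and of its probabilities under the symbols $1,\dots,k$. An outcome $y$ in the next slot replaces $(\pi,m)$ by $(\pi p_y,\max\{mp_y,\pi q_y\})$. By Lemma 1, the quantity
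\[
\Phi_k=\sum_\omega\pi_\omega Z_{M-k}(m_\omega/\pi_\omega)
\]
satisfies $\Phi_{k+1}\le\Phi_k+t^2$; the contribution of records with $\pi_\omega=0$ does not change. Now $\Phi_0=Z_M(x_0)$, and
\[
\Phi_M=t^2+\sum_\omega m_\omega\ge t^2+M(1-P_e).
\]
So $M(1-P_e)\le(M-1)t^2+Z_M(x_0)$, which is the lower bound in \eqref{eq:thm1}.

\subsection{Coherence between earlier and later slots}

Let $\{E_j\}$ be the positive operator-valued measure (POVM) that describes the decision of a $d$-level receiver, with $d\le M$. The next lemma shows that a small memory limits the matrix elements of $E_j$ between slot $j$ and later slots.

\smallskip\noindent{\bf Lemma 2} --- {\em Let $\chi_j\in{\rm span}\{\Omega,e_j\}$, let $\lambda\in\mathbb R^M$, and put $w_j=\sum_{i>j}\lambda_ie_i$. With $L=\sum_j\me{\chi_j}{I-E_j}{\chi_j}$,}
\[
\sum_j|\me{\chi_j}{E_j}{w_j}|\le\eta\sqrt{ML}\,\|\lambda\|_2.
\]

{\em Proof:} We first consider a single cut, after slot $k$. Let $S\subseteq\{1,\dots,k\}$ and $w\in{\rm span}\{e_i:i>k\}$, and let $L_S$ be the part of $L$ with $j\in S$. We claim that
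\begin{equation}
\sum_{j\in S}|\me{\chi_j}{E_j}{w}|\le\sqrt{\min\{d,|S|\}\,L_S}\;\|w\|.
\label{eq:cut}
\end{equation}
Let $K_\omega$ be the Kraus operator, from the first $k$ slots to the memory, for the record $\omega$. The rest of the receiver is a POVM $\{F_j^\omega\}$ on the memory and the later slots, so
\[
E_j=\sum_\omega(K_\omega\otimes I)^\dagger F_j^\omega(K_\omega\otimes I).
\]
Fix $\omega$, and put $x_j=(K_\omega\otimes I)\chi_j$ and $\zeta=(K_\omega\otimes I)w$. Let $Q$ project onto $(\text{memory})\otimes(\text{vacuum of the later slots})$. For $j\in S$ we have $Qx_j=x_j$, while $Q\zeta=0$. Define
\[
\beta_j=\me{x_j}{F_j^\omega}{x_j}/\|x_j\|^2,\qquad l_j=(1-\beta_j)\|x_j\|^2,
\]
with $\beta_j=0$ if $x_j=0$. Since $(F_j^\omega)^2\le F_j^\omega$, we have $\|(F_j^\omega-\beta_jI)x_j\|^2\le\beta_jl_j$. As $x_j\perp\zeta$,
\[
|\me{x_j}{F_j^\omega}{\zeta}|=|\me{x_j}{F_j^\omega-\beta_jI}{\zeta}|\le\sqrt{\beta_jl_j}\,\|\zeta\|.
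\]
The dimension count in Nayak's bound~\cite{Nay1999} gives
\[
\sum_{j\in S}\beta_j\le\sum_j{\rm Tr}(QF_j^\omega)={\rm Tr}\,Q\le d,
\]
and also $\sum_{j\in S}\beta_j\le|S|$. Apply Cauchy--Schwarz over $j$ and then over $\omega$. Since $\sum_\omega\sum_{j\in S}l_j=L_S$ and $\sum_\omega\|\zeta\|^2=\|w\|^2$, we obtain \eqref{eq:cut}.

We combine cuts by the usual dyadic decomposition of a triangle. For each $m=1,2,4,\dots$ with $m<M$, divide $\{1,\dots,M\}$ into consecutive intervals of length $m$, the last possibly shorter. Pair the first interval with the second, the third with the fourth, and so on. Each $(j,i)$ with $j<i$ lies in $S\times S'$ for exactly one pair $(S,S')$, at exactly one scale $m$.

Apply \eqref{eq:cut} to each pair, with $w=\sum_{i\in S'}\lambda_ie_i$. By Cauchy--Schwarz, scale $m$ contributes at most $\sqrt{\min\{d,m\}L}\,\|\lambda\|_2$. The sum of $\sqrt m$ over scales $m\le d$ is less than $4\sqrt d$, and there are at most $1+\log_2(M/d)$ larger scales. $\blacksquare$

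\subsection{Receivers with a $d$-level memory}

By Lemma 2, adding a small tail in the later slots to each symbol cannot much reduce the sum of the success terms $\me{\psi_j}{E_j}{\psi_j}$. We choose tails for which this sum is smaller under {\em every} measurement, and bound it by an operator inequality of the Yuen--Kennedy--Lax type~\cite{Yue1975}.

Assume first that $v\le M/2$. Put
\[
\rho=\frac vM,\quad B=1+(M-1)\rho,\quad\lambda_i=\frac{\rho}{1+(M-i)\rho},
\]
so that $1+(i-1)\lambda_i=B\lambda_i/\rho$. With $w_j$ as in Lemma 2, define the unnormalized vectors $\tilde\psi_j=\psi_j+tw_j$ and $\varphi=\sum_j\tilde\psi_j$. Let $\Lambda=\sum_i(i-1)\lambda_i^2$. Then
\begin{align}
T:=\sum_j\|\tilde\psi_j\|^2&=M+t^2\Lambda,\label{eq:T}\\
\frac\rho B\|\varphi\|^2&=\frac\rho BM^2s^2+t^2\sum_i\lambda_i+t^2\Lambda.\label{eq:S}
\end{align}
The second identity follows from $\varphi=Ms\,\Omega+t\sum_i(1+(i-1)\lambda_i)e_i$. Also,
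\begin{gather*}
A:=\sum_j\me{\tilde\psi_j}{E_j}{\tilde\psi_j}=M-t^2(\E-X),\\
X:=\frac2t\,{\rm Re}\sum_j\me{\psi_j}{E_j}{w_j}+\sum_j\me{w_j}{E_j}{w_j}.
\end{gather*}
For each $j$, the weighted Cauchy--Schwarz inequality gives
\[
\frac\rho B\ket\varphi\bra\varphi\le\rho\ket{\tilde\psi_j}\bra{\tilde\psi_j}+\sum_{i\ne j}\ket{\tilde\psi_i}\bra{\tilde\psi_i}.
\]
Taking the trace against $E_j$ and summing over $j$ yields $(\rho/B)\|\varphi\|^2\le T-(1-\rho)A$. Insert \eqref{eq:T} and \eqref{eq:S}. The terms in $\Lambda$ cancel. Using $s^2+t^2=1$ and $M-B=(M-1)(1-\rho)$, we find
\[
\E-X\ge\frac{u(M-1)\rho}{B}-\frac{v-\sum_i\lambda_i}{1-\rho}.
\]
As $B\le1+v$, the first term on the right is at least $(1-1/M)v^2$. Comparison with an integral gives $\sum_i\lambda_i\ge\ln(1+v)$, and $1/(1-\rho)\le1+2v/M$. Hence
\begin{equation}
\E\ge f_2(u)-\frac{3v^2}{M}+X.
\label{eq:master}
\end{equation}

To prove \eqref{eq:thm2} we may assume $\E\le f_2(u)$, so that $\E\le v^2$ by \eqref{eq:f2}. Apply Lemma 2 with $\chi_j=\psi_j$. Here $L=t^2\E$, and $\sqrt M\|\lambda\|_2\le v$ because $\lambda_i\le\rho$. Thus $X\ge-2\eta v^2$. By \eqref{eq:f2} and \eqref{eq:master},
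\[
\E\ge(1-6/M-4\eta)f_2(u).
\]
Since $\eta\ge5/\sqrt M\ge6/M$, this gives \eqref{eq:thm2}.

If $v>M/2$, the Helstrom bound suffices. We have $\sqrt{1+u}\ge v+1/2$, so $f_H(u)\ge(1-2/M)v^2$. Then \eqref{eq:hel} and \eqref{eq:f2} give $\E\ge(1-3/M)f_2(u)$. This completes the proof of Theorem 2.

\subsection{The large-$M$ limits}

We first finish Theorem 1. Take any sequence of pairs $(M,N)$ with $M\to\infty$. By passing to a subsequence, we may assume that $u$ has a limit in $[0,\infty]$. If the limit is $0$, use \eqref{eq:thm2} with $d=1$ and $f_2\sim f_1$. If it is $\infty$, use \eqref{eq:hel} and $f_H\sim f_1$. Otherwise use \eqref{eq:thm1} with $\epsilon=M^{-1/3}$, for which $r/\epsilon\to0$. In each case $\liminf\E_1/f_1(u)\ge1$. Together with $\E_1\le f_1(u)$, this proves uniform convergence. Equation \eqref{eq:double} follows from \eqref{eq:hel} and the identity $f_H(2u)=2f_1(u)$.

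For Theorem 3, $r$ is fixed and $v=\sqrt{Mr}+O(1)$. Equation \eqref{eq:fixH} is the expansion of \eqref{eq:hel}. Taking $\epsilon=M^{-1/3}$ in \eqref{eq:thm1} gives $\E_1=u-\sqrt{2u}+O(M^{1/6})$, which is \eqref{eq:fix1}. Next,
\[
f_2(u)-(1-1/M)f_H(u)=\tfrac12\ln M+O(1).
\]
Since $\E_d<f_2(u)$ for $d\ge2$, and $v^2/M\le r$, equation \eqref{eq:fixd} will follow from \eqref{eq:master} once we show that $X\ge-O(1)$ for every receiver with $\E\le f_2(u)$.

This time we use Lemma 2 with $\chi_j=e_j$. Expanding $\psi_j=s\Omega+te_j$ gives
\[
\E=u-r+L-2\sqrt r\;{\rm Re}\sum_j\me{\Omega}{E_j}{e_j}.
\]
The last sum has modulus at most $\sum_j\me{\Omega}{E_j}{\Omega}^{1/2}\le\sqrt M$. With $\sqrt u\le v+1/2$, this shows that
\[
L\le1+r+\ln(1+v)=O(\ln M).
\]
Moreover, $\|\lambda\|_2^2\le\rho^2+\rho\le2v/M$, again by comparison with an integral. Put $w_j'=w_j+\sqrt r\,\Omega$. Then
\begin{align*}
X&=\sum_j\me{w_j'}{E_j}{w_j'}-r+2\,{\rm Re}\sum_j\me{e_j}{E_j}{w_j}\\
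&\ge-r-2\eta\sqrt{2vL}\\
&\ge-r-O\big(d^{1/2}M^{-1/4}\ln^{3/2}M\big).
\end{align*}
The last term tends to zero when $d\le M^c$ with $c<1/2$. This proves Theorem 3.

Our upper bounds hold for every $M$, but the receivers are shown to be optimal only asymptotically. We have not optimized the constant in \eqref{eq:thm2}, which is informative only when $M/d$ is of order $10^4$ or more. The exact optimum at small $M$, the limiting error rate when $d/M$ tends to a constant between $0$ and $1$, and the effects of dark counts and memory decoherence remain open.

\begin{thebibliography}{15}
\bibitem{Hel1976} C. W. Helstrom, {\em Quantum Detection and Estimation Theory}. New York: Academic Press, 1976.
\bibitem{Dol1973} S. J. Dolinar, Jr., ``An optimum receiver for the binary coherent state quantum channel,'' MIT RLE Quarterly Progress Report {\bf 111}, pp. 115--120, 1973.
\bibitem{Dol1983} S. J. Dolinar, Jr., ``A near-optimum receiver structure for the detection of $M$-ary optical PPM signals,'' JPL TDA Progress Report {\bf 42-72}, 1983.
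\bibitem{Guh2010} S. Guha, J. L. Habif, and M. Takeoka, ``PPM demodulation: On approaching fundamental limits of optical communications,'' arXiv:1001.2447, 2010.
\bibitem{Che2012} J. Chen, J. L. Habif, Z. Dutton, R. Lazarus, and S. Guha, ``Optical codeword demodulation with error rates below the standard quantum limit using a conditional nulling receiver,'' Nature Photonics {\bf 6}, 374, 2012.
\bibitem{Dal2014} N. Dalla Pozza and N. Laurenti, ``Adaptive discrimination scheme for quantum pulse position modulation signals,'' Phys. Rev. A {\bf 89}, 012339, 2014; arXiv:1307.0128.
\bibitem{Luk2024} K. {\L}ukanowski, ``Greedy receiver for photon-efficient optical communication,'' arXiv:2403.02634, 2024.
\bibitem{Bia2025} L. Bia, C. N. Gagatsos, and S. Guha, ``Bayesian greedy receiver for pulse position modulation without an error floor under thermal noise,'' arXiv:2509.05472, 2025.
\bibitem{Nak2018} K. Nakahira, K. Kato, and T. S. Usuda, ``Optimal discrimination of optical coherent states cannot always be realized by interfering with coherent light, photon counting, and feedback,'' Phys. Rev. A {\bf 97}, 022320, 2018.
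\bibitem{Blu2012} R. Blume-Kohout, S. Croke, and M. Zwolak, ``Ideal state discrimination with an $O(1)$-qubit quantum computer,'' arXiv:1201.6625, 2012.
\bibitem{Sil2013} M. P. da Silva, S. Guha, and Z. Dutton, ``Achieving minimum-error discrimination of an arbitrary set of laser-light pulses,'' Phys. Rev. A {\bf 87}, 052320, 2013.
\bibitem{Blue2026} J. Blue, Z. E. Chin, V. S. Oros, and I. L. Chuang, ``Quantum codeword sensing,'' arXiv:2610.03659, 2026.
\bibitem{Vit1985} J. S. Vitter, ``Random sampling with a reservoir,'' ACM Trans. Math. Software {\bf 11}, pp. 37--57, 1985.
\bibitem{Nay1999} A. Nayak, ``Optimal lower bounds for quantum automata and random access codes,'' Proc. 40th IEEE FOCS, pp. 369--376, 1999.
\bibitem{Yue1975} H. P. Yuen, R. S. Kennedy, and M. Lax, ``Optimum testing of multiple hypotheses in quantum detection theory,'' IEEE Trans. Inf. Theory {\bf 21}, pp. 125--134, 1975.
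\end{thebibliography}
\end{document}
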